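\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Analysis for Semi-Federated Learning with Network Pruning and Over-the-Air Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-federated learning (SemiFL), small base stations compute gradients on pruned copies of a model, and a wireless channel adds these gradients up.
Ren, Ni, Tian and Nie bounded the average squared gradient norm of this scheme for non-convex losses and heterogeneous data.
We give a shorter proof of their theorem, with all of its constants.
The gradient error is measured in root mean square, so that it is enough to estimate the error of a single base station and add.
This yields a stronger bound, from which the original one follows by one scalar Cauchy--Schwarz inequality.
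If the global gradient is Lipschitz, the proof needs no smoothness of the local losses.
\end{abstract}

\section{Introduction}
Sensors in Internet of Things networks are often too weak to train a neural network, and uplink bandwidth is scarce.
The semi-federated learning (SemiFL) scheme of Ren \textit{et al.} \cite{ren2023} responds by moving the training to small base stations (SBSs).
Each SBS prunes the model to save computation, and the gradients are summed over the air at a macro base station (MBS) to save bandwidth.
The received gradient is therefore perturbed by sampling, data heterogeneity, pruning, mismatched aggregation weights and channel noise.
The main theorem of \cite{ren2023} bounds the joint effect of these five errors, and the resource allocation in that paper rests on it.

Bounds of this type have a long record in wireless federated learning.
Chen \textit{et al.} \cite{chen2021} quantified the effect of packet errors, and Liu \textit{et al.} \cite{liu2022} that of pruning.
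The letter \cite{ren2022}, which is the closest predecessor of \cite{ren2023}, treated the two together.
Later, Hou \textit{et al.} \cite{hou2025} included gradient quantization, and Hu \textit{et al.} \cite{hu2026} considered personalized pruning with several local steps.
These results concern other update rules, and the only proof of the SemiFL bound known to us is the original one.

Inexact gradients have also been studied apart from any network model.
Friedlander and Schmidt \cite[Eq.~(2.3)]{friedlander2012} recorded the one-step descent inequality that underlies both \cite{ren2023} and this paper.
Ajalloeian and Stich \cite{ajalloeian2020} gave a general theory of biased stochastic gradients.
It takes bounds on the bias and the variance as its input, whereas most of the work in \cite{ren2023} goes into bounding the error itself.
For Langevin sampling, Dalalyan and Karagulyan \cite{dalalyan2019} measured gradient errors in the $L^2$ norm, handling bias by the triangle inequality and centered noise by orthogonality.
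We borrow this standard device.
Our contribution is the shorter derivation and the sharper bound that it gives for SemiFL; none of the individual inequalities is new.

\subsection{Motivations and Challenges}
The proof in \cite[Appendix~A]{ren2023} works with squared errors of the whole network.
It inserts three auxiliary network averages between the true and the received gradient.
It then applies $\|\sum_{k=1}^n v_k\|^2\le n\sum_{k=1}^n\|v_k\|^2$ six times: twice to separate the sources of error, and four times to take the sums over SBSs apart again.
Each application leaves a factor that has to be carried to the end.

This structure can be avoided.
The true gradient is a common target for all SBSs, so each SBS can be compared with it directly, and root-mean-square errors can be added without any factor.
Table~\ref{tab} compares the two arguments.

\begin{table}[t]
\caption{Comparison of the Two Proofs}
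\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite{ren2023} & \textbf{This paper}\\ \hline
Auxiliary network averages & 3 & 0\\ \hline
Splittings of a squared sum & 6 (vector) & 1 (scalar)\\ \hline
Mini-batch variance & quoted & proved\\ \hline
Lipschitz gradient used & every $F_i$ & $F$ or every $F_i$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions and Organization}
\begin{itemize}
\item[1)] We prove \cite[Theorem~1]{ren2023} in full, under the hypotheses used in its original proof. The argument has five displayed formulas and takes no lemma from the learning literature.
\item[2)] On the way we obtain a stronger bound. Its heterogeneity and pruning terms do not grow with the number of SBSs, and its pruning term is attained.
\end{itemize}

Section~II fixes the model.
Section~III states and discusses the theorem, and Section~IV concludes.
Appendix~A contains the whole proof.

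\section{System Model}
We keep the notation of \cite{ren2023} and omit latency, which plays no part in the theorem.
There are $I$ SBSs, the model in round $t$ is $W^t\in\mathbb{R}^Q$, and $W^0$ is fixed.
As in \cite{ren2023}, sample numbers, pruning rates, channel magnitudes and power factors are treated as given numbers, which may change from round to round.

\subsubsection{Sample collection}
SBS $i$ receives $K_i^t\ge1$ samples from its sensors.
Put $K^t=\sum_iK_i^t$ and $w_i^t=K_i^t/K^t$, so that $\sum_iw_i^t=1$.

\subsubsection{Distributed training}
SBS $i$ prunes $W^t$ at rate $\rho_i^t$ and obtains $\tilde W_i^t$.
We admit every pruning rule with
\begin{equation}\label{prune}
\E\|\tilde W_i^t-W^t\|^2\le\rho_i^t\,\E\|W^t\|^2 .
\end{equation}
Zeroing the $\rho_i^tQ$ entries of least magnitude is such a rule, since the $\rho_i^tQ$ smallest of $Q$ squares make up at most a fraction $\rho_i^t$ of their sum (cf.\ \cite{stich2018}).
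The SBS evaluates a stochastic gradient $G_{i,j}^t$ at $\tilde W_i^t$ for each sample $j$, and forms the mean $G_i^t=\sum_jG_{i,j}^t/K_i^t$.

\subsubsection{Gradient uploading and global aggregation}
Let $g_i^t$ be the channel magnitude of SBS $i$, let $\overline p_i^t$ be its power factor, and let $a$ be the scaling at the MBS.
With $\alpha_i^t=ag_i^t\overline p_i^t$, the received gradient and the update are
\begin{equation}\label{update}
\hat G^t=\sum_{i=1}^I\alpha_i^tG_i^t+a\sigma_{\rm n}^t\mathbf z^t,
\qquad W^{t+1}=W^t-\eta\hat G^t .
\end{equation}
The normalization coefficient $\sigma_{\rm n}^t$ satisfies $a^2(\sigma_{\rm n}^t)^2\le{a'}^2$.
The noise $\mathbf z^t\in\mathbb{R}^Q$ has $\mathcal N(0,\sigma^2)$ entries and is independent of everything computed before the transmission, including $\sigma_{\rm n}^t$.

\section{Convergence Analysis}
Let $F$ be the global loss, with minimizer $W^*$, and let $F_i$ be the loss of SBS $i$.
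These functions are differentiable and need not be convex.

\noindent\textbf{Assumption 1.} For some $\beta>0$ and all $V,W$,
\begin{equation}\label{smooth}
F(V)\le F(W)+\langle V-W,\nabla F(W)\rangle+\tfrac\beta2\|V-W\|^2 ,
\end{equation}
and either $\nabla F$ or every $\nabla F_i$ is $\beta$-Lipschitz.

\noindent\textbf{Assumption 2.} For all $i$ and $t$, $\E\|W^t\|^2\le D^2$ and $\E\|G_i^t\|^2\le M^2$.

\noindent\textbf{Assumption 3.} For all $i$ and $t$, conditionally on $\tilde W_i^t$, the sample errors $G_{i,j}^t-\nabla F_i(\tilde W_i^t)$, $1\le j\le K_i^t$, are independent, with mean zero and mean square norm at most $\phi^2$.

\noindent\textbf{Assumption 4.} For all $i$ and $W$, we have $\|\nabla F(W)-\nabla F_i(W)\|\le U$.

Here $D,M,\phi,U\ge0$.
No independence between different SBSs is required.
We write $\E_t[\cdot]$ for the arithmetic mean over $t=0,\dots,S$, and set
\begin{equation}\label{R}
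R^t=\sum_{i=1}^I\bigg[M|\alpha_i^t-w_i^t|
+w_i^t\Big(\frac{\phi}{\sqrt{K_i^t}}+U+\beta D\sqrt{\rho_i^t}\Big)\bigg].
\end{equation}

\begin{theorem}\label{main}
Let Assumptions 1--4 hold, let $\eta=1/\beta$ and $S\ge0$, and put $\Delta=2\beta(F(W^0)-F(W^*))/(S+1)$. Then
\begin{equation}\label{new}
\frac1{S+1}\sum_{t=0}^S\E\|\nabla F(W^t)\|^2
\le\Delta+Q{a'}^2\sigma^2+\E_t\big[(R^t)^2\big].
\end{equation}
In particular, if $\sum_i(K_i^t-K^tag_i^t\overline p_i^t)^2\le b(K^t)^2$ in every round, then with $d=2(Q{a'}^2\sigma^2+bIM^2)$,
\begin{equation}\label{old}
\begin{aligned}
&\frac1{S+1}\sum_{t=0}^S\E\|\nabla F(W^t)\|^2\\
&\quad\le\Delta+d+\E_t\bigg[\frac{6\beta^2ID^2}{(K^t)^2}\sum_{i=1}^I(K_i^t)^2\rho_i^t\\
&\qquad\qquad\qquad\quad+\frac{6IU^2}{(K^t)^2}\sum_{i=1}^I(K_i^t)^2+\frac{6I\phi^2}{K^t}\bigg].
\end{aligned}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Both bounds are proved in Appendix~A.
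\end{IEEEproof}

Inequality \eqref{old} is \cite[Theorem~1]{ren2023}.
Several of our hypotheses appear in the proof of that theorem rather than in its statement.
In the numbering of \cite{ren2023}, the step size is fixed before (A-3), the independence of the noise is used in (A-4), and $a'$ is introduced before (A-5).
The Lipschitz property of $\nabla F_i$ and the pruning condition \eqref{prune} are steps (a) and (b) of its (A-6).
We use the independence of the samples only to obtain the mini-batch variance bound $\phi^2/K_i^t$, which is quoted before its (A-7); one may assume that bound instead.

The Lipschitz condition cannot be omitted, even though \cite{ren2023} displays only \eqref{smooth} in its Assumption~1.
Take $I=\beta=1$, $Q=2$, $U=\phi=\sigma=b=0$ and
\[
F(x,y)=F_1(x,y)=\tfrac12x^2-10\sqrt{1+x^2}.
\]
This function has a minimizer, and \eqref{smooth} holds because $F-\frac12\|\cdot\|^2$ is concave.
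Pruning $W^0=(1,2)$ at rate $\frac12$ gives the critical point $(0,2)$, so the model never moves and we may take $D^2=5$.
The left side of \eqref{old} is then $(5\sqrt2-1)^2>36$, while the right side tends to $15$ as $S\to\infty$.

To read off the effect of each parameter, apply the Cauchy--Schwarz inequality to the sums in \eqref{R}.
Under the distortion condition of Theorem~\ref{main},
\[
R^t\le M\sqrt{bI}+\phi\sqrt{I/K^t}+U+\beta D\Big(\sum\nolimits_iw_i^t\rho_i^t\Big)^{1/2}.
\]
Thus heterogeneity and pruning enter \eqref{new} with no factor of $I$, however unevenly the samples are spread.

Finally, the coefficient of $(R^t)^2$ in \eqref{new} is optimal.
Let $W^0$ have equal entries and norm $D>0$, and let all SBSs zero the same $\rho Q\ge1$ entries, obtaining $\tilde W$.
Take $F=F_i=\frac\beta2\|\cdot-\tilde W\|^2$ and $U=\phi=\sigma=b=0$.
Again the model never moves, and the left side of \eqref{new} equals $\beta^2D^2\rho=(R^t)^2$ for every $S$, while $\Delta\to0$.
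The pruning term of \eqref{old} is at least six times this value.

\section{Conclusions and Future Work}
The convergence bound for SemiFL follows from an error estimate at one SBS, the triangle inequality across SBSs, and the usual descent step.
The factors $2I$ and $6I$ arise only when the square in \eqref{new} is split into separate terms.
It remains to be studied how much latency can be saved by using \eqref{new} as the convergence constraint in the allocation problem of \cite{ren2023}.

\appendices
\section{Proof of Theorem 1}
For a random vector $X$, let $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.
This is a norm, so it obeys the triangle inequality.
We omit the index $t$ whenever the round is fixed.

\emph{One SBS.}
By Assumption~3, the $K_i$ sample errors are orthogonal in $L^2$.
Their mean $G_i-\nabla F_i(\tilde W_i)$ therefore has $L^2$ norm at most $\phi/\sqrt{K_i}$.
By Assumptions 1 and~4, $\|\nabla F_i(\tilde W_i)-\nabla F(W)\|\le U+\beta\|\tilde W_i-W\|$: pass through $\nabla F(\tilde W_i)$ if $\nabla F$ is $\beta$-Lipschitz, and through $\nabla F_i(W)$ otherwise.
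With \eqref{prune} and Assumption~2, this gives
\begin{equation}\tag{A-1}\label{A1}
\|G_i-\nabla F(W)\|_{L^2}\le\phi/\sqrt{K_i}+U+\beta D\sqrt{\rho_i}.
\end{equation}

\emph{One round.}
Let $e=\hat G-\nabla F(W)$. Since $\sum_iw_i=1$,
\begin{equation}\tag{A-2}\label{A2}
e=\sum_{i=1}^I\Big[(\alpha_i-w_i)G_i+w_i\big(G_i-\nabla F(W)\big)\Big]+a\sigma_{\rm n}\mathbf z .
\end{equation}
By $\|G_i\|_{L^2}\le M$ and \eqref{A1}, the sum over $i$ has $L^2$ norm at most $R$.
The last term is orthogonal to this sum, because $\mathbf z$ is centered and independent of all the other variables in \eqref{A2}.
Hence
\begin{equation}\tag{A-3}\label{A3}
\E\|e\|^2\le R^2+Q{a'}^2\sigma^2 .
\end{equation}

\emph{All rounds.}
Inequality \eqref{smooth} with $W^{t+1}-W^t=-\hat G^t/\beta$ reads
\begin{equation}\tag{A-4}\label{A4}
\begin{aligned}
2\beta\big(F(W^t)-F(W^{t+1})\big)
&\ge2\langle\hat G^t,\nabla F(W^t)\rangle-\|\hat G^t\|^2\\
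&=\|\nabla F(W^t)\|^2-\|e^t\|^2 .
\end{aligned}
\end{equation}
Average over $t=0,\dots,S$.
On every sample path the left side telescopes to at most $\Delta$.
Taking expectations and using \eqref{A3} proves \eqref{new}.

\emph{The constants in \eqref{old}.}
By Cauchy--Schwarz, $(\sum_kx_k)^2\le\sum_kc_kx_k^2$ whenever $c_k>0$ and $\sum_k1/c_k=1$.
In \eqref{R}, $R$ is a sum of $4I$ numbers.
Choose $c_k=2I$ for the $I$ numbers that contain $M$, and $c_k=6I$ for the other $3I$. Then
\begin{equation}\tag{A-5}\label{A5}
\begin{aligned}
R^2\le{}&2IM^2\sum\nolimits_i(\alpha_i-w_i)^2\\
&+6I\sum\nolimits_iw_i^2\big(\phi^2/K_i+U^2+\beta^2D^2\rho_i\big).
\end{aligned}
\end{equation}
The distortion condition says that $\sum_i(\alpha_i-w_i)^2\le b$, and $w_i=K_i/K$ gives $\sum_iw_i^2/K_i=1/K$.
Substituting \eqref{A5} into \eqref{new} yields \eqref{old}, with $Q{a'}^2\sigma^2$ to spare.
\hfill$\blacksquare$

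\end{document}
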